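# A short proof of the strong consistency of the optimal shrinkage estimator for a high-dimensional mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an elementary proof of the main result of Bodnar, Okhrin and Parolya on linear shrinkage of a mean vector whose dimension $p$ grows with the sample size $n$, with $p/n\to c$. The result states that the optimal shrinkage intensities have nonrandom equivalents and that, for $c<1$, these can be estimated with strong consistency, so that the resulting estimator asymptotically attains the smallest quadratic loss. We write the required quadratic form in the inverse sample covariance matrix through the shortest solution of a linear system, and we impose the equations one at a time. This gives a scalar recursion which telescopes. The only tool beyond basic probability is Burkholder's inequality. No Stieltjes transform or eigenvalue bound is used, and the moment conditions are the original ones. We also correct two points in the original statement.

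## 1. Introduction

Shrinking the sample mean towards a target has been a standard way of reducing quadratic loss since the work of James and Stein [12]. For large dimensions and an unknown covariance matrix, estimators of this type were constructed by Chételat and Wells [9] and by Wang et al. [19].

Bodnar et al. [6] considered an arbitrary target and minimized the loss itself rather than its expectation. Their main result has two parts. Their Theorem 1 gives almost sure nonrandom equivalents of the optimal intensities under $2+\varepsilon$ moments. Their Theorem 3 estimates these equivalents for $c<1$ under $4+\varepsilon$ moments. The difficulty lies in the second part, which requires the limits of three kinds of forms in the inverse sample covariance matrix. In [6] these limits are imported from random matrix theory through Lemma 5.3 of [7].

The present paper proves both parts from first principles, together with the asymptotic optimality of the loss. All three limits come from the single identity (10) below. Exposing the rows one by one is Girko's method of perpendiculars [4, 11]. Li et al. [13] recently used a row update for Hotelling's statistic under the null hypothesis, and the update of a shortest solution is known from interpolation; see Liang and Recht [14]. What we add is that this update, applied to an inhomogeneous system, yields all the forms at once from one martingale estimate.

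Section 2 treats the optimal intensities. Section 3 treats their estimators and compares our hypotheses with those of [6]. Earlier proofs are discussed in Section 4, and Section 5 concludes. All proofs are given in the Appendix.

## 2. Optimal shrinkage intensities

Let $p=p(n)$ satisfy $p/n\to c\in(0,\infty)$. We observe the $p\times n$ matrix
$$
\mathbf Y_n=\boldsymbol\Sigma_n^{1/2}\mathbf X_n+\boldsymbol\mu_n\mathbf 1_n^\top,
$$
where $\boldsymbol\Sigma_n$ is positive definite and the entries $x_{ij}$ of $\mathbf X_n$ are independent with mean zero and variance one. We use the following moment conditions.

- **(B1)** The matrices $\mathbf X_n$ are the upper left blocks of one infinite array of iid variables with a finite moment of order $2+\varepsilon$, for some $\varepsilon>0$.
- **(B2)** For some $\varepsilon>0$, the moments $\mathrm E|x_{ij}|^{4+\varepsilon}$ are bounded uniformly in $i$, $j$ and $n$.

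Under (B2) the entries may have different laws, and the dependence between different $n$ is arbitrary.

Let $\bar{\mathbf y}_n=\mathbf Y_n\mathbf 1_n/n$, let $\boldsymbol\mu_0\ne\mathbf 0$ be a nonrandom target in $\mathbb R^p$, and let $|\cdot|$ denote the Euclidean norm. The optimal intensities $(\alpha_n^*,\beta_n^*)$ minimize
$$
L(\alpha,\beta)=|\boldsymbol\Sigma_n^{-1/2}(\alpha\bar{\mathbf y}_n+\beta\boldsymbol\mu_0-\boldsymbol\mu_n)|^2 .
$$
Define the nonrandom quantities
$$
\nu=(\boldsymbol\mu_0^\top\boldsymbol\Sigma_n^{-1}\boldsymbol\mu_0)^{1/2},\qquad
R=\nu^{-2}\boldsymbol\mu_0^\top\boldsymbol\Sigma_n^{-1}\boldsymbol\mu_n,\qquad
s=|\boldsymbol\Sigma_n^{-1/2}(\boldsymbol\mu_n-R\boldsymbol\mu_0)|^2,
$$
which all depend on $n$. The equivalents found in [6] can then be written as
$$
\alpha^*=\frac{s}{c+s},\qquad \beta^*=(1-\alpha^*)R.
$$
Rescaling the target rescales the second intensity, so we measure its error in units of
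$$
\kappa_n=\frac{|R|}{\sqrt{1+s}}+\frac1\nu .
$$
Section 3.1 shows that $\kappa_n$ is bounded whenever the argument of [6] applies.

**Theorem 1.** *Assume (B1) or (B2), and let $p/n\to c\in(0,\infty)$. With probability 1, the minimizer of $L$ is unique for all large $n$, and*
$$
\alpha_n^*-\alpha^*\to0,\qquad (\beta_n^*-\beta^*)/\kappa_n\to0 .
$$

## 3. Bona fide estimator

Let $c<1$ and $\mathbf S_n=\mathbf Y_n\mathbf Y_n^\top/n-\bar{\mathbf y}_n\bar{\mathbf y}_n^\top$. The sample versions of $R$ and $s$ are
$$
\hat R=\frac{\boldsymbol\mu_0^\top\mathbf S_n^{-1}\bar{\mathbf y}_n}{\boldsymbol\mu_0^\top\mathbf S_n^{-1}\boldsymbol\mu_0},\qquad
\hat s=\bar{\mathbf y}_n^\top\mathbf S_n^{-1}\bar{\mathbf y}_n-\frac{(\boldsymbol\mu_0^\top\mathbf S_n^{-1}\bar{\mathbf y}_n)^2}{\boldsymbol\mu_0^\top\mathbf S_n^{-1}\boldsymbol\mu_0}.
$$
The estimator of $\boldsymbol\mu_n$ proposed in [6] is $\hat\alpha^*\bar{\mathbf y}_n+\hat\beta^*\boldsymbol\mu_0$, where
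$$
\hat\alpha^*=1-\frac{p}{(n-p)\hat s},\qquad \hat\beta^*=(1-\hat\alpha^*)\hat R. \tag{1}
$$

**Theorem 2.** *Assume (B2), and let $p/n\to c\in(0,1)$. With probability 1, the estimators (1) are well defined for all large $n$, and*
$$
\hat\alpha^*-\alpha^*\to0,\qquad (\hat\beta^*-\beta^*)/\kappa_n\to0,\qquad
L(\hat\alpha^*,\hat\beta^*)-\min_{\alpha,\beta}L(\alpha,\beta)\to0 .
$$

Neither theorem restricts the eigenvalues of $\boldsymbol\Sigma_n$ or the growth of $\boldsymbol\mu_n$ and $\boldsymbol\mu_0$.

### 3.1. Role of the assumptions

Besides the moment conditions, [6] assumes the following.

- **(A1)** $\lambda_{\min}(\boldsymbol\Sigma_n)$ is bounded away from zero.
- **(A2)** For some $\gamma>0$, both $p^{-\gamma}|\boldsymbol\mu_n|^2$ and $p^{-\gamma}|\boldsymbol\mu_0|^2$ have positive finite limits.

The proofs in [6] pass to the limit in ratios with denominator $p^{-2\gamma}\nu^2(c+s)$. This step tacitly requires the denominator to stay away from zero. Since $s=O(p^\gamma)$ under (A1)–(A2), it requires in particular that
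$$
\liminf_{n\to\infty}p^{-\gamma}\nu^2>0. \tag{2}
$$
Under (A1), (A2) and (2), both $1/\nu$ and $|R|\le|\boldsymbol\Sigma_n^{-1/2}\boldsymbol\mu_n|/\nu$ are bounded, and so is $\kappa_n$. Theorems 1 and 2 then give exactly the conclusions of Theorems 1 and 3 of [6]. This remains true for $\gamma=0$, which is used in the simulations of [6].

Condition (2) can be replaced by $\lambda_{\max}(\boldsymbol\Sigma_n)=O(p^\gamma)$, which for $\gamma=1$ allows factor models. Indeed, $\kappa_n$ is again bounded because
$$
\nu^2\ge|\boldsymbol\mu_0|^2/\lambda_{\max}(\boldsymbol\Sigma_n),\qquad
|R|\,|\boldsymbol\mu_0|\le|\boldsymbol\mu_n|+\{s\lambda_{\max}(\boldsymbol\Sigma_n)\}^{1/2}.
$$

Our statements contain two features that are not explicit in [6]: the scale $\kappa_n$ and the single array in (B1). The next two remarks show that neither can simply be omitted. We write $\mathbf e_i$ for the coordinate vectors and $\bar{\mathbf x}_n=\mathbf X_n\mathbf 1_n/n$.

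**Remark 1.** Under (A1)–(A2) alone, the unscaled assertions about $\beta^*$ are false. Take Gaussian entries and
$$
\boldsymbol\Sigma_n=\operatorname{diag}(pn^2,p,1,\dots,1),\qquad \boldsymbol\mu_0=\sqrt p\,\mathbf e_1,\qquad \boldsymbol\mu_n=\sqrt p\,\mathbf e_2 .
$$
Then (A1)–(A2) hold with $\gamma=1$, while $\nu=1/n$, $s=1$ and $R=\beta^*=0$. Formula (8) below gives $\beta_n^*=-\alpha_n^*\,n\mathbf e_1^\top\bar{\mathbf x}_n$, where $\alpha_n^*\to1/(c+1)$ and $n\mathbf e_1^\top\bar{\mathbf x}_n\sim\mathcal N(0,n)$. Hence $|\beta_n^*|\to\infty$ in probability.

For $c<1$ the same holds for $|\hat\beta^*|$. Indeed, $1-\hat\alpha^*\to c/(c+1)$, and conditionally on $\mathbf S_n$ the variable $\hat R$ is normal with variance at least $n$.

**Remark 2.** With only $2+\varepsilon$ moments, almost sure convergence depends on how the matrices $\mathbf X_n$ are related. Let them be mutually independent, with a fixed entry law satisfying $\mathrm E|x_{11}|^{2+\varepsilon}<\infty=\mathrm E|x_{11}|^3$. Then $\sum_n pn\Pr(|x_{11}|>Kn)=\infty$ for every $K>0$.

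By the second Borel–Cantelli lemma, the first term on the right of (7) below is almost surely unbounded. The second term and the linear forms in (6) still tend to zero. For $\boldsymbol\Sigma_n=\mathbf I$, $\boldsymbol\mu_0=\sqrt p\,\mathbf e_1$ and $\boldsymbol\mu_n=\boldsymbol\mu_0+\mathbf e_2$, formula (8) therefore gives $\liminf\alpha_n^*=0$, although $\alpha^*=1/(c+1)$.

## 4. Benchmark proofs

Put $\mathbf W_n=\mathbf X_n\mathbf X_n^\top/n-\bar{\mathbf x}_n\bar{\mathbf x}_n^\top$. Theorem 2 depends on the limits of
$$
\mathbf u^\top\mathbf W_n^{-1}\mathbf v,\qquad \mathbf u^\top\mathbf W_n^{-1}\bar{\mathbf x}_n,\qquad \bar{\mathbf x}_n^\top\mathbf W_n^{-1}\bar{\mathbf x}_n \tag{3}
$$
for nonrandom $\mathbf u$ and $\mathbf v$. For non-Gaussian data the established route goes through the resolvent $(\mathbf X_n\mathbf X_n^\top/n-\lambda\mathbf I)^{-1}$; see, e.g., the appendix of [5]. A complete proof along this route has three ingredients.

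1. A deterministic equivalent of the resolvent is needed, as in Bai et al. [1] or Rubio and Mestre [17]. Stark and Dörnemann [18] recently found a gap in [17] and reproved the sample covariance case under eight moments.
2. The forms containing $\bar{\mathbf x}_n$ require a separate analysis and rank-one corrections, because this vector is not independent of the resolvent; see [15, 16].
3. The passage to $\lambda=0$ requires control of the smallest eigenvalue, such as the theorem of Bai and Yin [3].

The proof below needs none of these. The sample mean enters as the initial value of a recursion. The only denominators are squared distances of a row from an independent subspace of codimension at least $n-p$, and Markov's inequality controls them. The factor $1/(1-c)$ comes from a telescoping sum, so there is no fixed-point equation to solve.

The closest geometric arguments known to us are the following. Dörnemann and Dette [10] use distances to subspaces for the diagonal entries of the sample precision matrix. Li et al. [13] express the third form in (3) through the distance of $\mathbf 1_n$ from the row space of $\mathbf X_n$, and update that distance row by row. They obtain limit distributions under much weaker tail conditions than ours. For $\mathbf u=\mathbf 0$, our recursion is a reciprocal form of their update. The general identity for the increment of the squared length of a shortest solution is the basic lemma of [14], where it is used for regret bounds.

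## 5. Summary

The strong consistency and the asymptotic optimality of the shrinkage estimator of [6] follow from one scalar recursion and one martingale inequality. The assertions about the first intensity and about the loss hold without (A1) and (A2). The assertion about the second intensity needs a condition on its scale, and the one tacitly used in [6] suffices. The Gaussian limit laws in [6] and its generalized-inverse variant for $c>1$ are separate results, which we have not considered.

## Appendix

We write $\|Z\|_t=(\mathrm E|Z|^t)^{1/t}$. Constants $C$ may change from line to line but do not depend on $n$ or on the running indices. For $t\ge2$ and martingale differences $d_k\in L^t$,
$$
\Big\|\sum_k d_k\Big\|_t\le C_t\Big\|\Big(\sum_k d_k^2\Big)^{1/2}\Big\|_t\le C_t\Big(\sum_k\|d_k\|_t^2\Big)^{1/2}. \tag{4}
$$
The first inequality is Burkholder's [8], and the second is Minkowski's in $L^{t/2}$. We also use that $\|Z_n\|_t=O(n^{-1/2})$ for some $t>2$ implies $Z_n\to0$ almost surely, by Markov's inequality and the Borel–Cantelli lemma.

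The proof of Theorem 1 needs a standard consequence of (4); compare Lemma B.26 in [2].

**Lemma 1.** *Let $t\ge2$, and let $x_1,\dots,x_N$ be independent and centered with $\|x_j\|_t\le K$. For every nonrandom vector $\mathbf w$ and nonrandom symmetric matrix $\mathbf A$,*
$$
\Big\|\sum_jw_jx_j\Big\|_t\le C|\mathbf w|,\qquad
\Big\|\sum_{i\ne j}A_{ij}x_ix_j\Big\|_t\le C(\operatorname{tr}\mathbf A^2)^{1/2},
$$
*where $C$ depends only on $t$ and $K$.*

*Proof of Lemma 1.* The first bound is a case of (4). The second sum has martingale differences $2x_j\sum_{i<j}A_{ij}x_i$. By independence and the first bound, their $L^t$ norms are at most $C(\sum_iA_{ij}^2)^{1/2}$. Now apply (4) again. $\square$

*Proof of Theorem 1.* Choose nonrandom orthonormal vectors $\mathbf f,\mathbf g\in\mathbb R^p$ with
$$
\boldsymbol\Sigma_n^{-1/2}\boldsymbol\mu_0=\nu\mathbf f,\qquad \boldsymbol\Sigma_n^{-1/2}\boldsymbol\mu_n=R\nu\mathbf f+\sqrt s\,\mathbf g .
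$$
Put $\mathbf z=\bar{\mathbf x}_n+\sqrt s\,\mathbf g$ and $\mathbf z_0=\mathbf z-(\mathbf f^\top\bar{\mathbf x}_n)\mathbf f$. Then $\boldsymbol\Sigma_n^{-1/2}\bar{\mathbf y}_n=\mathbf z+R\nu\mathbf f$. Splitting off the component along $\mathbf f$ gives
$$
L(\alpha,\beta)=|\alpha\mathbf z_0-\sqrt s\,\mathbf g|^2+\big[\alpha\mathbf f^\top\bar{\mathbf x}_n+\nu\{\beta-(1-\alpha)R\}\big]^2. \tag{5}
$$

We claim that, almost surely,
$$
\mathbf f^\top\bar{\mathbf x}_n\to0,\qquad \mathbf g^\top\bar{\mathbf x}_n\to0,\qquad |\bar{\mathbf x}_n|^2\to c. \tag{6}
$$
By Lemma 1, applied to all $pn$ entries, the two linear forms have $L^{2+\varepsilon}$ norm $O(n^{-1/2})$. So does the second term on the right of
$$
|\bar{\mathbf x}_n|^2=n^{-2}\sum_{i,j}x_{ij}^2+n^{-2}\sum_i\sum_{j\ne l}x_{ij}x_{il}. \tag{7}
$$
It remains to show that the first term tends to $c$. Under (B2), Lemma 1 shows that it differs from $p/n$ by $O(1/n)$ in $L^{2+\varepsilon/2}$. Under (B1), fix a rational $b>0$. The rectangles $\{i\le bn,\ j\le n\}$ are nested, so the ordinary strong law gives $n^{-2}\sum_{i\le bn,\,j\le n}x_{ij}^2\to b$. Letting $b$ approach $c$ from both sides proves (6).

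Put $\tau=\sqrt{1+s}$, so that $c+s$ is of exact order $\tau^2$. By (6),
$$
|\mathbf z_0|^2=c+s+o(\tau),\qquad \sqrt s\,\mathbf g^\top\mathbf z_0=s+o(\tau).
$$
In particular $\mathbf z_0\ne\mathbf 0$ for large $n$, and then (5) has the unique minimizer
$$
\alpha_n^*=\frac{\sqrt s\,\mathbf g^\top\mathbf z_0}{|\mathbf z_0|^2},\qquad
\beta_n^*=(1-\alpha_n^*)R-\frac{\alpha_n^*\,\mathbf f^\top\bar{\mathbf x}_n}{\nu}. \tag{8}
$$
Hence $\alpha_n^*-\alpha^*=o(1/\tau)$ and $\beta_n^*-\beta^*=o(|R|/\tau+1/\nu)=o(\kappa_n)$. $\square$

For Theorem 2 we need two more lemmas. From now on (B2) is in force and $q=2+\varepsilon/2$.

**Lemma 2.** *Let $\mathbf r^\top=(x_1,\dots,x_n)$ be a row of $\mathbf X_n$, let $\mathbf Q$ be a nonrandom orthogonal projection of rank $d\ge1$, and let $D=\mathbf r^\top\mathbf Q\mathbf r$. Then*
$$
\|D/d-1\|_q\le Cd^{-1/2},\qquad \Pr(D<d/2)\le Cd^{-q},
$$
*where $C$ depends only on the constants in (B2).*

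*Proof of Lemma 2.* We have $Q_{jj}\ge0$ and $\sum_jQ_{jj}^2\le\operatorname{tr}\mathbf Q^2=\operatorname{tr}\mathbf Q=d$. The first bound follows by applying Lemma 1 to the two sums in
$$
D-d=\sum_jQ_{jj}(x_j^2-1)+\sum_{i\ne j}Q_{ij}x_ix_j .
$$
For the second bound, let $M=4\max_j\mathrm Ex_j^4$. Define $D'\le D$ by replacing $x_j^2$ with $\min(x_j^2,M)$ in the diagonal terms of $D$. Since $\mathrm E\min(x_j^2,M)\ge1-\mathrm Ex_j^4/M\ge3/4$, we have $\mathrm ED'\ge3d/4$. The diagonal variables are now bounded, so Lemma 1 applies with $t=2q$ and gives $\|D'-\mathrm ED'\|_{2q}\le C\sqrt d$. Therefore
$$
\Pr(D<d/2)\le\Pr(|D'-\mathrm ED'|>d/4)\le Cd^{-q}.\qquad\square
$$

**Lemma 3.** *Let $c<1$, and let $\mathbf u=\mathbf u(n)\in\mathbb R^p$ be nonrandom with $\sup_n|\mathbf u|<\infty$. With probability 1, the matrix $\mathbf W_n$ is invertible for all large $n$, and*
$$
(1-p/n)(\bar{\mathbf x}_n+\mathbf u)^\top\mathbf W_n^{-1}(\bar{\mathbf x}_n+\mathbf u)-c-|\mathbf u|^2\to0 .
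$$

*Proof of Lemma 3.* Let $n$ be so large that $n-p\ge(1-c)n/2$. Denote the rows of $\mathbf X_n$ by $\mathbf r_1^\top,\dots,\mathbf r_p^\top$. Put $\mathbf h_0=\mathbf 1_n/\sqrt n$ and $a_k=\sqrt n\,u_k$, so that $\sum_ka_k^2=n|\mathbf u|^2\le Cn$. We solve the system
$$
\mathbf h_0^\top\mathbf h=1,\qquad a_k+\mathbf r_k^\top\mathbf h=0\quad(k=1,\dots,p)
$$
one equation at a time.

*Step 1: the recursion.* Let $V_0$ be the span of $\mathbf h_0$, and obtain $V_k$ from $V_{k-1}$ by adjoining $\mathbf r_k$. If $\mathbf r_k\in V_{k-1}$, adjoin instead the first coordinate vector outside $V_{k-1}$. The orthogonal projection $\mathbf Q_k$ onto $V_{k-1}^\perp$ has rank $n-k$ and depends only on the first $k-1$ rows. Set
$$
D_k=\mathbf r_k^\top\mathbf Q_k\mathbf r_k,\qquad
\rho_k=\begin{cases}(n-k)/D_k&\text{if }D_k\ge(n-k)/2,\\ 0&\text{otherwise,}\end{cases}
$$
and define recursively
$$
\xi_k=a_k+\mathbf r_k^\top\mathbf h_{k-1},\qquad
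\mathbf h_k=\mathbf h_{k-1}-\frac{\rho_k\xi_k}{n-k}\,\mathbf Q_k\mathbf r_k\in V_k .
$$
The increment is orthogonal to $V_{k-1}$. Hence $m_k=|\mathbf h_k|^2$ satisfies
$$
m_k=m_{k-1}+\frac{\rho_k\xi_k^2}{n-k},\qquad m_0=1. \tag{9}
$$
With $\eta_k=\rho_k\xi_k^2-a_k^2-m_{k-1}$, this reads
$$
(n-k)m_k-(n-k+1)m_{k-1}=a_k^2+\eta_k .
$$
Summing over $k$ gives $(n-p)m_p=n+n|\mathbf u|^2+\sum_k\eta_k$.

*Step 2: identification of $m_p$.* Let $G_n$ be the event that $\rho_k>0$ for all $k\le p$. Lemma 2, applied conditionally on the preceding rows, shows that $G_n$ fails with probability at most $Cn^{1-q}$. This is summable because $q>2$. So, almost surely, $G_n$ holds for all large $n$.

On $G_n$, step $k$ enforces the $k$th equation and preserves the earlier ones, including $\mathbf h_0^\top\mathbf h=1$. Thus $\mathbf h_p$ solves the system. Moreover, $\mathbf h_0,\mathbf r_1,\dots,\mathbf r_p$ form a basis of $V_p$. The rows of $\mathbf Z=\mathbf X_n(\mathbf I-\mathbf h_0\mathbf h_0^\top)$ therefore form a basis of $V_p\cap\mathbf h_0^\perp$, and $\mathbf Z\mathbf Z^\top=n\mathbf W_n$ is invertible.

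The vector $\mathbf w=\mathbf h_p-\mathbf h_0$ lies in this row space and satisfies $\mathbf Z\mathbf w=\mathbf X_n\mathbf w=-\sqrt n(\bar{\mathbf x}_n+\mathbf u)$. Hence
$$
m_p-1=|\mathbf w|^2=(\mathbf Z\mathbf w)^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf Z\mathbf w=(\bar{\mathbf x}_n+\mathbf u)^\top\mathbf W_n^{-1}(\bar{\mathbf x}_n+\mathbf u).
$$
Together with Step 1, this gives on $G_n$ the exact identity
$$
\Big(1-\frac pn\Big)(\bar{\mathbf x}_n+\mathbf u)^\top\mathbf W_n^{-1}(\bar{\mathbf x}_n+\mathbf u)=\frac pn+|\mathbf u|^2+\frac1n\sum_{k=1}^p\eta_k . \tag{10}
$$

*Step 3: the remainder.* We now work on the whole probability space. Let $\mathrm E_{k-1}$ denote expectation given the first $k-1$ rows, and put $\zeta_k=\mathbf r_k^\top\mathbf h_{k-1}$. By definition, $0\le\rho_k\le2$ and $|\rho_k-1|\le2|D_k/(n-k)-1|$. Independence of the rows and Lemmas 1 and 2 give
$$
\mathrm E_{k-1}\xi_k^2=a_k^2+m_{k-1},\qquad
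\mathrm E_{k-1}|\zeta_k|^{2q}\le Cm_{k-1}^q,\qquad
\mathrm E_{k-1}|\rho_k-1|^q\le Cn^{-q/2}. \tag{11}
$$
By (9) and (11),
$$
\|m_k\|_q\le(1+C/n)\|m_{k-1}\|_q+Ca_k^2/n .
$$
Iterating at most $n$ times yields $\|m_k\|_q\le C$, and hence $\|\zeta_k\|_{2q}\le C$, for all $k\le p$. Since $|a_k|\le C\sqrt n$, it follows that
$$
\|\eta_k\|_q=\|(\rho_k-1)a_k^2+\rho_k(2a_k\zeta_k+\zeta_k^2)-m_{k-1}\|_q\le C(1+|a_k|).
$$
Next, (11) and the conditional Cauchy–Schwarz inequality give
$$
|\mathrm E_{k-1}\eta_k|=|\mathrm E_{k-1}\{(\rho_k-1)\xi_k^2\}|\le Cn^{-1/2}(a_k^2+m_{k-1}).
$$
Apply (4) to the differences $\eta_k-\mathrm E_{k-1}\eta_k$ and the triangle inequality to the conditional means. Then
$$
\Big\|\sum_{k=1}^p\eta_k\Big\|_q\le C\Big\{\sum_{k=1}^p(1+a_k^2)\Big\}^{1/2}+\frac C{\sqrt n}\sum_{k=1}^p(1+a_k^2)\le C\sqrt n .
$$
Because $q>2$, the last term of (10) tends to zero almost surely. $\square$

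*Proof of Theorem 2.* We keep the notation of the proof of Theorem 1, and all limits below hold almost surely. For large $n$, Lemma 3 allows us to define the inner product $\langle\mathbf u,\mathbf v\rangle=(1-p/n)\mathbf u^\top\mathbf W_n^{-1}\mathbf v$. The function $F(\mathbf u)=\langle\bar{\mathbf x}_n+\mathbf u,\bar{\mathbf x}_n+\mathbf u\rangle$ satisfies
$$
4\langle\bar{\mathbf x}_n,\mathbf u\rangle=F(\mathbf u)-F(-\mathbf u),\qquad
2\langle\mathbf u,\mathbf u\rangle=F(\mathbf u)+F(-\mathbf u)-2F(\mathbf 0).
$$
Apply Lemma 3 to the seven vectors $\mathbf 0,\pm\mathbf f,\pm\mathbf g,\pm(\mathbf f+\mathbf g)$. It follows that the Gram matrix of $(\bar{\mathbf x}_n,\mathbf f,\mathbf g)$ in this inner product tends to $\operatorname{diag}(c,1,1)$. In particular,
$$
\langle\mathbf z,\mathbf z\rangle=c+s+o(\tau^2),\qquad \langle\mathbf z,\mathbf f\rangle=o(\tau),\qquad \langle\mathbf f,\mathbf f\rangle\to1 .
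$$
Since $\mathbf S_n=\boldsymbol\Sigma_n^{1/2}\mathbf W_n\boldsymbol\Sigma_n^{1/2}$ and $\boldsymbol\Sigma_n^{-1/2}\bar{\mathbf y}_n=\mathbf z+R\nu\mathbf f$, we obtain
$$
\Big(1-\frac pn\Big)\hat s=\langle\mathbf z,\mathbf z\rangle-\frac{\langle\mathbf z,\mathbf f\rangle^2}{\langle\mathbf f,\mathbf f\rangle}=(c+s)\{1+o(1)\},\qquad
\nu(\hat R-R)=\frac{\langle\mathbf z,\mathbf f\rangle}{\langle\mathbf f,\mathbf f\rangle}=o(\tau).
$$
Thus $\hat s>0$ for large $n$, and (1) gives $1-\hat\alpha^*=(1-\alpha^*)\{1+o(1)\}=O(\tau^{-2})$. Consequently,
$$
\hat\alpha^*-\alpha^*=o(\tau^{-2}),\qquad
\nu\{\hat\beta^*-(1-\hat\alpha^*)R\}=(1-\hat\alpha^*)\,\nu(\hat R-R)=o(1),
$$
and so $\hat\beta^*-\beta^*=(\alpha^*-\hat\alpha^*)R+o(1/\nu)=o(\kappa_n)$.

Finally, (5) and (8) show that
$$
L(\hat\alpha^*,\hat\beta^*)-L(\alpha_n^*,\beta_n^*)=(\hat\alpha^*-\alpha_n^*)^2|\mathbf z_0|^2+\big[\hat\alpha^*\mathbf f^\top\bar{\mathbf x}_n+\nu\{\hat\beta^*-(1-\hat\alpha^*)R\}\big]^2 .
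$$
The first term tends to zero because $\hat\alpha^*-\alpha_n^*=o(1/\tau)$ and $|\mathbf z_0|=O(\tau)$. The second tends to zero by (6) and the estimates just obtained. $\square$
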